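# Optimal Competitive Algorithms for Spatiotemporal Online Allocation with Contending Workloads

Claude

*Autonomous unpublished manuscript*

## Abstract

We study spatiotemporal online allocation with deadline constraints (SOAD) when many workloads share the same servers. Workloads arrive online with their own sizes, deadlines and placement restrictions, and pay to move within a metric space. Unit prices are at least $L$ and rise with the load at a point, possibly up to a hard capacity. Unfinished work costs $U$ per unit.

We determine the optimal randomized competitive ratio for every class of convex supply curves that contains flat prices and is closed under scaling. The result is exact when workloads last a whole number of slots, and asymptotically exact for long workloads otherwise. It is attained by a simple algorithm, RBS, in which each workload draws one random bid. The ratio depends on neither the number of workloads nor the number of points.

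The formula shows that the familiar $\sqrt{U/L}$ guarantee does not survive contention. With $\theta=U/L$ and no switching costs, the optimal ratio is $1+(\theta-1)/e$ under hard capacities and $(1+o(1))(\theta/2)^{p/(p+1)}$ under congestion costs of degree $p$. Under hard capacities, the single-workload ratio $\eta$ is recovered if and only if the algorithm has at least $\eta$ times the benchmark's capacity.

## 1 Introduction

We study a multi-workload version of SOAD, an online problem introduced by Lechowicz et al. [1] to model carbon-aware computing. In SOAD, one workload must be completed by a deadline. It may pause or migrate, at a cost, to take advantage of prices that vary over time and space.

SOAD descends from online search and one-way trading [4, 5], and inherits their main message. If prices lie in $[L,U]$ and switching is cheap, an online player can stay within a factor of order $\sqrt{U/L}$ of the optimum. These models assume that the player's choices affect neither prices nor availability.

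That assumption fails for a fleet. When every job seeks the same clean region in the same hour, the region fills up or its marginal price rises [7]. Giving a server to one job may then strand another. Lechowicz et al. describe SOAD as a building block, and leave open resource contention, multiple workloads with different deadlines, and delayed access after a move. This raises our first question:

> *What is the best competitive guarantee when **many workloads contend** for the same low-cost capacity?*

If the guarantee deteriorates, an operator needs to know how to restore it. We therefore also ask:

> *How much **spare capacity** makes a fleet as easy to schedule as a single workload?*

### 1.1 Related work

For one workload on $n$ points, [1] gives an upper bound that exceeds its lower bound by a factor $O(\log n)$. Its precursor [2] treats weighted $\ell_1$ metrics. Online smoothed demand management [3] allows many demands with different deadlines, but has one location and no limit on the purchasing rate. Bhuyan et al. [6] obtain a square-root ratio for one job that chooses between spot and on-demand servers. Random reservation prices, which we use, go back to El-Yaniv et al. [4].

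The other source of our method is online matching. Our algorithm specializes to RANKING [8]. Its analysis uses the dominance and monotonicity argument of Devanur, Jain and Kleinberg [9], in the economic form of Eden et al. [10]. Albers and Schubert [11] showed that one random rank suffices for a vertex that can be matched many times. The factor $s(1-e^{-1/s})$ in our formula was found by Abolhassani et al. [12] as the optimal matching ratio under an $s$-fold surplus of supply. They also study under-delivery penalties when outside prices have a known distribution. Our prices are adversarial and load-dependent, and our workloads have rate limits, point-dependent speeds and movement costs.

Online allocation with convex supply costs [13, 14, 15] maximizes welfare when buyers arrive and supply persists. In our setting demand persists and supply perishes. Models with multiple knapsacks or inventories [16, 17] also maximize value, and a constant-factor guarantee on value gives only an $O(U/L)$ guarantee on cost. Finally, we borrow two ideas from selfish routing [18, 19]: comparison with an optimum at inflated load, and a worst-case ratio expressed through the class of cost functions.

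### 1.2 Contributions

Our main result (Theorems 3.1 and 3.2) is that the optimal competitive ratio equals

$$\min_{s\ge1}\ \max\{G(s),\Gamma(s)\}.$$

Here $G$ is an explicit decreasing function of the SOAD parameters, and $\Gamma(s)$ measures how much a supply cost can grow when its load is multiplied by $s$. Workloads are indivisible, and capacities hold with probability one even when a point has a single server. With $\theta=U/L$ and no switching costs, the formula gives:

| Supply model | Optimal ratio | At $\theta=100$ |
|---|---|---|
| Flat prices, unlimited capacity | $\eta\sim\sqrt{\theta/2}$ | 7.4 |
| Congestion of degree $p$ | $\sim(\theta/2)^{p/(p+1)}$ | 13.4 for $p=2$ |
| Hard capacities | $1+(\theta-1)/e$ | 37.4 |
| Hard capacities, $\sigma$-fold headroom | $\max\{\eta,\ \theta-(\theta-1)\sigma(1-e^{-1/\sigma})\}$ | 22.1 for $\sigma=2$ |

The exact lower bound uses workload-specific placement restrictions and a large metric. Section 4 shows that removing the restrictions changes the ratio by a factor of at most 7. In that setting the difficulty comes from differing deadlines: with $K$ distinct deadlines, $K$-fold headroom restores $\eta$, and any less leaves a ratio linear in $\theta$. Section 5 treats time-varying metrics and migration delays shorter than a slot, the latter to within a factor of 2.

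## 2 Problem Formulation, Motivating Applications, Challenges, and Preliminaries

### 2.1 SOAD with multiple workloads (M-SOAD)

**Problem statement.** Let $(X,d)$ be a finite metric space, with zero distances allowed. Point $u$ has throughput $c^{(u)}>0$ and switching factor $\beta^{(u)}\ge0$. Workload $j$ is released online with a size $W_j>0$, a deadline and a starting point. Its *window* runs from its release to its deadline.

*Allocation definition.* In each slot $t$ of its window, a set $E_{j,t}\subseteq X$ of permitted points is revealed. The player picks a point $u_{j,t}$ and a level in $[0,1]$, which may be positive only if $u_{j,t}\in E_{j,t}$. Let $x_{j,t}^{(u)}$ equal this level at $u=u_{j,t}$, and zero at other points and outside the window. An instance is *unrestricted* if always $E_{j,t}=X$.

*Deadline constraint.* The *shortfall* $\rho_j=\big(W_j-\sum_{t,u}c^{(u)}x_{j,t}^{(u)}\big)^+$ is served by a fallback at unit price $U$. This is the charge that the analysis of [1] assigns to its mandatory allocation.

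*Supply curves.* Call a pair $(t,u)$ a *cell*. At the start of slot $t$, each cell reveals the unit prices $L\le f_1\le f_2\le\dots\le\infty$ of its servers. An infinite price means that the server is absent. The cell's *supply curve* is the convex, piecewise linear function

$$\Phi_{t,u}(y)=\int_0^y\big(f_{\lceil z\rceil}-L\big)\,dz .$$

With loads $y_{t,u}=\sum_jx_{j,t}^{(u)}$, the objective is

$$\sum_{t,u}c^{(u)}\big[Ly_{t,u}+\Phi_{t,u}(y_{t,u})\big]+\sum_{j,t}\Big[d(u_{j,t-1},u_{j,t})+\sum_u\beta^{(u)}\big|x_{j,t}^{(u)}-x_{j,t-1}^{(u)}\big|\Big]+U\sum_j\rho_j .$$

The three terms are the service, switching and shortfall costs. SOAD corresponds to one unrestricted workload with flat prices in $[L,U]$.

### 2.2 Motivating applications

**Carbon-aware fleets.** Points are data centers. A supply curve describes spare servers, or marginal emissions that grow as renewable generation is used up. Permitted sets encode data residency and hardware requirements.

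**Spot computing.** Cheap servers appear in limited numbers, and the fallback is on-demand capacity.

### 2.3 Background & assumptions

An algorithm is $R$-competitive if $\mathbb E[\mathrm{ALG}]\le R\cdot\mathrm{OPT}$ on every instance, where the instance is fixed before the algorithm's random choices. We keep the switching assumption of [1].

**Assumption 2.1.** For known $D$ and $\tau$, we have $d(u,v)\le D\min\{c^{(u)},c^{(v)}\}$ and $\beta^{(u)}\le\tau c^{(u)}$. We write $\kappa=D+2\tau$, and assume $L>0$ and $V:=U-L-\kappa>0$.

An instance is *aligned* if all throughputs are equal and divide every size. We set $\nu=0$ for aligned instances, and $\nu=\max_uc^{(u)}/\min_jW_j$ otherwise.

**Definition 2.2 (Supply class).** A *supply class* $\mathcal S$ is a set of pairs $(\Phi,b)$, where $b\in\mathbb N\cup\{\infty\}$ and $\Phi$ is a supply curve that is finite on $[0,b]$. The class must be closed under $\Phi\mapsto w\Phi$ for $w>0$, and must contain the flat pairs $(y\mapsto wy,\infty)$ for $w\ge0$.

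In an instance over $\mathcal S$, each cell carries a pair from $\mathcal S$, and OPT may place load at most $b$ on that cell. The online algorithm is limited only by $\Phi$. If $b$ is always the number of servers, this is ordinary competitive analysis. A smaller $b$ models capacity augmentation.

### 2.4 Connections to existing models and challenges

M-SOAD contains online search, where the risk is waiting too long for a better price. It also contains online matching, where the risk is serving the wrong job. A bound for one risk does not control the other, because one workload's willingness to pay determines the prices the others face. Moreover, displacing a workload changes its location and finishing time, and so affects later slots. Our analysis shows that these effects can only raise the prices at which cells clear.

### 2.5 Preliminaries of technical foundations

For $s\ge1$, define

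$$G(s)=\frac{U-Vs(1-e^{-1/s})}{L}=1+\frac\kappa L+\frac VL\int_0^1\big(1-e^{-z/s}\big)\,dz .$$

This function is continuous and strictly decreasing, with limit $1+\kappa/L$. It satisfies

$$G(s)\le1+\frac\kappa L+\frac{\theta-1}{2s}.\tag{1}$$

Let $\eta$ be the unique solution of $G(\eta)=\eta$, or equivalently of $\frac{U-L-\kappa}{U-U/\eta-\kappa}=e^{1/\eta}$. This is the constant of [2] with $\kappa$ in place of its $2\beta$. It equals the constant of [1] when $\tau=0$; the equation there has no $2\tau$ in the denominator.

**Definition 2.3 (Growth function).** For $s\ge1$, let $\Gamma(s)$ be the least finite $R$ such that $\Phi(sy)\le R\,\Phi(y)$ for all $(\Phi,b)\in\mathcal S$ and all integers $0\le y\le b$. If there is none, let $\Gamma(s)=\infty$. Set

$$C(\mathcal S)=\min_{s\ge1}\ \max\{G(s),\Gamma(s)\}.$$

We have $\Gamma(1)=1$, and the flat curves give $\Gamma(s)\ge s$. Hence $\eta\le C(\mathcal S)\le G(1)$. Supply curves are lower semicontinuous, so $\Gamma$ has closed sublevel sets and the minimum is attained.

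## 3 RBS: An Optimal Online Algorithm

### 3.1 Algorithm description

The **R**andom-**B**id **S**cheduler gives each workload one number. This number is both the highest price the workload accepts and its priority over other workloads.

> **Algorithm 1: RBS with parameter $s\ge1$.**
>
> 1. When workload $j$ is released, draw $Z_j$ independently and uniformly from $[0,1]$. Set its bid to $\Lambda_j=U-\kappa-Ve^{-Z_j/s}$.
> 2. In slot $t$, visit the unfinished workloads whose windows contain $t$, in decreasing order of bid.
>    - Workload $j$ can *afford* $u$ if $u\in E_{j,t}$ and the cheapest free server at $u$ has price at most $\Lambda_j$.
>    - If it can afford some point, it picks the affordable point of largest throughput, breaking ties by a fixed order on $X$. It takes the cheapest free server there and runs at level 1.
>    - Otherwise it stays where it is, at level 0.

RBS uses no metric embedding, and needs no advance knowledge of sizes or deadlines. Bids are almost surely distinct and have density $s/(U-\kappa-\lambda)$ on $[L,\ U-\kappa-Ve^{-1/s}]$. Therefore, for every $q\ge L$,

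$$\mathbb E[\Lambda+\kappa]=L\,G(s),\qquad \mathbb E\big[(U-\kappa-\Lambda)\mathbf 1\{\Lambda\le q\}\big]\le s(q-L).\tag{2}$$

### 3.2 Main results

**Theorem 3.1.** *Consider any offline schedule in which no workload does more work than its size. Let it have loads $y^*_{t,u}$, total work $W^*$ and total shortfall $\rho^*$. For every $s\ge1$,*

$$\mathbb E[\mathrm{RBS}]\le G(s)L\Big(W^*+\nu\sum_jW_j\Big)+U\rho^*+\sum_{t,u}c^{(u)}\Phi_{t,u}(s\,y^*_{t,u}).\tag{3}$$

*Consequently, for every supply class $\mathcal S$, RBS with the minimizing $s$ is $(1+\nu)C(\mathcal S)$-competitive.*

No online algorithm does better, even with full knowledge of sizes and deadlines.

**Theorem 3.2.** *For all $U,L,D,\tau$ and every supply class $\mathcal S$, no randomized algorithm has competitive ratio below $C(\mathcal S)$. This holds on aligned instances with a uniform metric and arbitrarily long workloads. For one unrestricted workload with flat prices in $[L,U]$, no randomized algorithm has ratio below $\eta$.*

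Thus $C(\mathcal S)$ is the optimal ratio on aligned instances, and in the limit of long workloads. We evaluate it for two families.

For $\sigma\ge1$, the *capacity class* $\mathcal S_\sigma$ consists of cells with $B\le\infty$ equally priced servers and $b\le B/\sigma$. For an integer $p\ge1$, the *congestion class* $\mathcal P_p$ has $b=\infty$, and its curves agree at the integers with $a_1y+\dots+a_py^p$ for some $a_i\ge0$. Let $s^{[p]}$ be the piecewise linear interpolation of $m\mapsto m^p$ between the integers.

**Corollary 3.3.**

1. *$C(\mathcal S_\sigma)=\max\{\eta,G(\sigma)\}$. This equals $\eta$ if and only if $\sigma\ge\eta$.*
2. *$C(\mathcal P_p)=G(s)$ at the unique $s$ with $G(s)=s^{[p]}$. For $\kappa=0$, fixed $p$ and $\theta\to\infty$, this is $(1+o(1))(\theta/2)^{p/(p+1)}$.*

### 3.3 Proof overviews

Full proofs appear in Appendix A.

**Proof sketch of Theorem 3.1.** Fix a cell. Let $\lambda_1\ge\dots\ge\lambda_y$ be the bids of its occupants, and put $\lambda_m=L$ for $m>y$. Define the cell's *cutoff* as

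$$q=\min_{m\ge1}\max\{\lambda_m,f_m\}.$$

Let $q^{-j}$ be the cutoff when the whole run is repeated without workload $j$, with the other bids unchanged.

**Lemma 3.4.** *For every cell $(t,u)$ with $f_1<\infty$ and every workload $j$:*

- *(a) $\sum_{m\le y}(\lambda_m-f_m)\ge z(q-L)-\Phi_{t,u}(z)$ for all real $z\ge0$.*
- *(b) If $j$ is visited in slot $t$, $u\in E_{j,t}$ and $\Lambda_j>q^{-j}$, then $j$ does at least $c^{(u)}$ work in that slot.*
- *(c) $q\ge q^{-j}$.*

We charge each workload its bid for every unit of work. By (b) and (2), each unit that the offline schedule runs in a cell adds at most $s\,\mathbb E[q^{-j}-L]$ to the expected cost of shortfall. By (c), and by (a) with $z=sy^*$, the excess of bids over prices pays for these terms up to $\Phi(sy^*)$.

**Proof sketch of Theorem 3.2.** A curve that grows quickly can impose any chosen marginal price on the algorithm while remaining cheap for OPT.

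**Lemma 3.5.** *Suppose $\Gamma(s)>R\ge1$. Then there is an integer $b\ge1$ with the following property. For each $\pi\ge0$, the class contains a curve $\Phi_\pi$ that allows OPT load $b$ and satisfies*

$$\Phi_\pi(y)\ge R\,\Phi_\pi(b)+\pi(y-sb)\qquad\text{for all }y\ge0.\tag{4}$$

Groups of workloads lose access in random order, as in the triangular instance of [8]. Meanwhile $\pi$ falls at a rate that makes waiting no better than running at once. Hidden target points force the algorithm to migrate in almost every slot in which it works.

## 4 Contention without Placement Restrictions

### 4.1 Main results

One might suspect that these ratios are caused by the permitted sets. Up to a constant factor, they are not.

**Theorem 4.1.** *For every supply class, the optimal ratio on unrestricted aligned instances is at least $1+(C(\mathcal S)-1)/7$. This holds even if all workloads are released in the first slot.*

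Without restrictions, what matters is the number of distinct deadlines.

**Theorem 4.2.** *Consider unrestricted aligned instances with arbitrary sizes and release times.*

1. *If all workloads share a deadline, the optimal ratio is $\eta$ for every supply class.*
2. *Over $\mathcal S_\sigma$ with at most $K$ distinct deadlines, the optimal ratio is $\eta$ if $\sigma\ge K$. If $\sigma<K$, it is at least $1+(\theta-1)\frac{K-\sigma}{2K^2}$, even on a single point.*

In particular, two deadlines at one data center without headroom already force a ratio linear in $\theta$.

### 4.2 Proof overviews

The lower bounds use groups with geometrically increasing sizes and increasing deadlines. Cheap capacity is scarce in an opening phase, and a random group later turns out to have needed all of it.

The upper bounds use one common bid and serve the longest remaining workloads first. The optimality of that rule for total work is classical [20, 21], and we include a short proof. Details appear in Appendix B.

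## 5 Generalization to Migration Delays and Time-Varying Metrics

Let distances vary with time, subject to Assumption 2.1 in every slot. Suppose also that a workload loses a fraction $\delta$ of its work in any slot in which it changes point or restarts from level zero. Assume $\kappa+\delta U<U-L$, and let $C_\delta(\mathcal S)$ denote $C(\mathcal S)$ with $\kappa+\delta U$ in place of $\kappa$.

**Corollary 5.1.** *With this replacement, RBS is $(1+\nu)C_\delta(\mathcal S)$-competitive. No algorithm has ratio below $\max\{C(\mathcal S),\delta\theta\}$, which is at least $C_\delta(\mathcal S)/2$.*

The proof appears in Appendix C.

## 6 Conclusion

We determined the optimal competitive ratio of SOAD with contending workloads. One random bid per workload attains it, and the supply curves enter only through their growth function. As supply becomes less elastic, the ratio moves from order $\sqrt{U/L}$ to order $U/L$.

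Our bounds are worst-case over metrics, so the dependence on $D$ and $\tau$ need not be tight on a fixed small metric. We leave open the exact constant in Theorem 4.1, workload-specific prices, and the optimal use of untrusted advice under contention.

## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 3.4

**(a)** For $m\le y$ we have $\lambda_m\ge f_m$, and hence $\lambda_m\ge q$. For $m>y$ we have $f_m\ge q$. Therefore

$$\sum_{m\le y}(\lambda_m-f_m)\ge\sum_{m\ge1}(q-f_m)^+\ge\int_0^z(q-f_{\lceil v\rceil})\,dv=z(q-L)-\Phi_{t,u}(z).$$

**(b)** A workload's decisions depend only on workloads with higher bids. So those that outbid $j$ behave identically with and without $j$.

Since $q^{-j}<\Lambda_j$, there is an $m$ such that $f_m<\Lambda_j$ and fewer than $m$ occupants of the cell outbid $j$. At $j$'s turn, the cheapest free server at $u$ therefore costs at most $f_m$. Hence $j$ can afford $u$, and it picks a point that is at least as fast.

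**(c)** Compare the run with $j$ and the run without it, slot by slot and turn by turn. Treat a finished or inactive workload as taking an empty turn. Let $\ell(v)$ and $\ell^{-j}(v)$ be the loads placed so far at point $v$ in the current slot. We maintain two invariants:

1. $\ell(v)\ge\ell^{-j}(v)$ for all $v$.
2. Each workload $i\ne j$ has at least as much remaining work with $j$ as without $j$, where remaining work is truncated at zero.

Starting a new slot preserves both invariants, and so does $j$'s turn. Consider the turn of $i\ne j$. If $i$ is outside its window, or is finished in the run without $j$, both invariants are clearly preserved.

Otherwise $i$ is unfinished in both runs, by invariant 2. By invariant 1, every point it can afford with $j$ is also affordable without $j$. So it does no more work in this slot with $j$ than without, and invariant 2 is preserved.

For invariant 1, we need only check the point $v$ that $i$ picks in the run without $j$, if there is one.

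- If $v$ is also affordable with $j$, then $i$ picks it there too, because its preference order is fixed. Both loads at $v$ rise by one.
- If not, then $\ell(v)\ge\ell^{-j}(v)+1$ before the turn. The invariant survives the increase in $\ell^{-j}(v)$.

Finally, suppose the $m$-th occupant of the cell without $j$ is workload $i$. After $i$'s turn, the run with $j$ has at least $m$ occupants there, all bidding at least $\Lambda_i$. Thus $\lambda_m\ge\lambda_m^{-j}$. If there is no $m$-th occupant, then $\lambda_m^{-j}=L\le\lambda_m$. It follows that $q\ge q^{-j}$. ∎

### A.2 Proof of Theorem 3.1

We may assume that the offline schedule has finite cost, so it uses only cells with $f_1<\infty$.

Let $w_j$ be the work that RBS performs for $j$. Only the last slot can overshoot, so $w_j\le W_j-\rho_j+\nu W_j$. A slot of work at $u$ causes movement cost at most $Dc^{(u)}$, and at most $2\tau c^{(u)}$ for switching on and off. Put $Y_j=(\Lambda_j+\kappa)w_j+U\rho_j$. Then

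$$\mathrm{RBS}\le\sum_jY_j-\sum_{t,u}c^{(u)}\sum_{m\le y_{t,u}}(\lambda_m-f_m),\tag{5}$$

and

$$Y_j\le(\Lambda_j+\kappa)(1+\nu)W_j+(U-\kappa-\Lambda_j)\rho_j.\tag{6}$$

Let $w^*_{j,t,u}\le c^{(u)}$ be the offline work on $j$ in cell $(t,u)$, and let $\rho_j^*$ be its offline shortfall. For each $t$, this work is positive for at most one $u$. We claim that

$$\rho_j\le\rho_j^*+\sum_{t,u}w^*_{j,t,u}\,\mathbf 1\{\Lambda_j\le q^{-j}_{t,u}\}.\tag{7}$$

This is trivial if $j$ finishes. Otherwise $j$ is visited in every slot of its window. Lemma 3.4(b) then gives $w_j\ge\sum_{t,u}w^*_{j,t,u}\mathbf 1\{\Lambda_j>q^{-j}_{t,u}\}$, which is (7).

Substitute (7) into (6), noting that $U-\kappa-\Lambda_j>0$. The cutoffs $q^{-j}_{t,u}$ are independent of $\Lambda_j$, so (2) applies after conditioning on the other bids. Using Lemma 3.4(c) afterwards, we obtain

$$\mathbb E[Y_j]\le G(s)L\,(W_j-\rho_j^*+\nu W_j)+U\rho_j^*+s\sum_{t,u}w^*_{j,t,u}\,\mathbb E[q_{t,u}-L].$$

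Summed over $j$, the last term is $\sum_{t,u}c^{(u)}sy^*_{t,u}\,\mathbb E[q_{t,u}-L]$. In (5), apply Lemma 3.4(a) with $z=sy^*_{t,u}$ to each cell with $y^*_{t,u}>0$. In the other cells, use $\lambda_m\ge f_m$ for occupants. The cutoff terms cancel, which proves (3).

For the competitive ratio, take an optimal schedule. Scaling down all levels of a workload that overshoots does not increase the cost, so (3) applies. The function $\Phi(sy)-\Gamma(s)\Phi(y)$ is convex between consecutive integers and nonpositive at the integers up to $b$. It is therefore nonpositive on all of $[0,b]$.

It follows that the terms of (3) without $\nu$ total at most $\max\{G(s),\Gamma(s)\}\cdot\mathrm{OPT}$. The remaining term is at most $\nu G(s)\cdot\mathrm{OPT}$, because $\mathrm{OPT}\ge L\sum_jW_j$. ∎

### A.3 Proof of Lemma 3.5

By the definition of $\Gamma$, some curve $\Phi$ in the class and some allowed integer load $b\ge1$ satisfy $\Phi(sb)>R\,\Phi(b)$.

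For $\pi=0$, use the zero curve. For $\pi>0$, it suffices to find one slope $\mu>0$ for which $\Phi$ satisfies (4), and then take $\Phi_\pi=(\pi/\mu)\Phi$.

If $\Phi(sb)$ is finite, it is positive. The left derivative $\mu$ at $sb$ is then positive, and the supporting line at $sb$ gives (4).

If $\Phi(sb)=\infty$, then $\Phi$ is finite exactly on an interval $[0,B]$ with $B<sb$. Any $\mu>0$ with $\mu(sb-B)\ge R\,\Phi(b)$ works. ∎

### A.4 Proof of Theorem 3.2

Since $C(\mathcal S)\ge\eta>1+\kappa/L$, it suffices to rule out each ratio $R$ with $1+\kappa/L<R<C(\mathcal S)$. Choose $s\ge1$ with $R<G(s)<C(\mathcal S)$. Then $\Gamma(s)\ge C(\mathcal S)>R$, so Lemma 3.5 supplies $b$ and the curves $\Phi_\pi$.

**The instance.** Take integers $K,k,Q$. Let $X=[Q]^k$, with all distances equal to $D$, unit throughputs and switching factors $\tau$. There are $K$ phases of $k$ slots each. There are $K$ groups of $bQ^k$ workloads each, so $N=KbQ^k$ workloads in all. Each has size $k$, and its window is the whole horizon.

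A uniformly random permutation assigns each group a distinct *last phase*. A group is *alive* up to and including that phase. Independently for each group and phase, a uniformly random $b$-to-one map assigns each workload a *target* in $X$.

In slot $m$ of a phase, an alive workload may run at the points that agree with its target in the first $m$ coordinates. Other workloads may run nowhere. In phase $i$, every cell has curve $\Phi_{\pi_i}$, where

$$\gamma=Ve^{-1/s},\qquad g_i=\min\Big\{V,\ \frac{\gamma K}{K-i+1}\Big\},\qquad\pi_i=V-g_i .$$

Let $\bar\pi$ be the average of the $\pi_i$. Since $\int_0^1\min\{V,\gamma/v\}\,dv=\gamma(1+1/s)$,

$$U-\gamma-s\bar\pi\ \longrightarrow\ U-s(V-\gamma)=L\,G(s)\qquad\text{as }K\to\infty.\tag{8}$$

**Offline cost.** Run each workload at its target throughout its last phase. Every cell then has load $b$. With $P=kQ^k\sum_i\Phi_{\pi_i}(b)$,

$$\mathrm{OPT}\le Nk(L+\kappa/k)+P.\tag{9}$$

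**Online cost.** By Yao's principle, we may fix a deterministic algorithm. For one workload, let $w_i$ be its work in phase $i$, and define its *charged cost*

$$H=\text{switching cost}+\sum_i(L+\pi_i)w_i+U\Big(k-\sum_iw_i\Big)^+.$$

We claim that

$$\mathbb E[H]\ge k\,(U-\gamma-\kappa K/Q).\tag{10}$$

Call a slot *lucky* if the workload's location in the previous slot is permitted in this one. Given the input before slot $m$ of a phase, the $m$-th coordinate of the target is uniform. Indeed, cyclically shifting that coordinate for the whole group preserves both the distribution and the past input. So the number $J$ of lucky slots has $\mathbb E[J]\le Kk/Q$.

To work at level $x>0$ in an unlucky slot, the workload pays $D\ge Dx$ to move, and raises its level at the new point from $0$ to $x$. Levels start and end at zero, so the total cost of level changes is $2\tau$ times the total increase. Hence the switching cost is at least $\kappa(\sum_iw_i-J)$.

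Let $w_i'\le w_i$ count work only until the total reaches $k$. Since $L+\kappa+\pi_i=U-g_i\ge0$,

$$H\ge Uk-\sum_ig_iw_i'-\kappa J.$$

Let $\mathcal F_i$ be the input through the end of phase $i$, and set

$$A_i=\frac K{K-i+1}\,\mathbf 1\{\text{the workload is alive in phase }i\}.$$

Given $\mathcal F_i$, each of the $K-i+1$ alive groups is equally likely to have last phase $i$. So $(A_i)$ is a martingale with $A_1=1$. Also, $w_i'$ is $\mathcal F_i$-measurable and vanishes unless the workload is alive. Therefore

$$\mathbb E\sum_ig_iw_i'\le\gamma\,\mathbb E\sum_iA_iw_i'=\gamma\,\mathbb E\Big[A_K\sum_iw_i'\Big]\le\gamma k .$$

This proves (10).

Now apply (4) in every cell. The algorithm's cost is at least the sum of the charged costs plus $RP-Nks\bar\pi$. Thus

$$\mathbb E[\mathrm{ALG}]\ge Nk\,(U-\gamma-s\bar\pi-\kappa K/Q)+RP.$$

By (8) and $G(s)>R$, we can choose $K$, and then $k$ and $Q$, so large that the bracket exceeds $R(L+\kappa/k)$. Comparison with (9) rules out the ratio $R$.

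**One unrestricted workload.** Take $s=\eta$ and keep a single workload from this construction. Permit every point. In phase $i$, give the formerly permitted points the flat price $L+\pi_i<U$, and give all other points price $U$.

Work at price $U$ costs no less than shortfall. So (10) bounds the expected cost, with $w_i$ counting work at the cheaper points. The expected offline cost is at most $k(L+\bar\pi)+\kappa$. By (8) and $G(\eta)=\eta$, the ratio of these two bounds can be made arbitrarily close to $\eta$. ∎

### A.5 Proof of Corollary 3.3

For $\mathcal S_\sigma$ and $s\le\sigma$, every allowed load has $sy\le B$, so $\Gamma(s)=s$. For $s>\sigma$, integers with $\sigma\le B/b<s$ show that $\Gamma(s)=\infty$. Hence

$$C(\mathcal S_\sigma)=\min_{1\le s\le\sigma}\max\{G(s),s\}=\max\{\eta,G(\sigma)\}.$$

For $\mathcal P_p$, let $\xi\in\{\lfloor s\rfloor,\lceil s\rceil\}$ be random with mean $s$. For integer $y$, convexity gives

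$$\Phi(sy)\le\mathbb E\,\Phi(\xi y)\le\mathbb E[\xi^p]\,\Phi(y)=s^{[p]}\Phi(y).$$

Equality holds for the curve $y^p$ at $y=1$, so $\Gamma(s)=s^{[p]}$. This function is continuous and increasing, so the minimum occurs where it crosses $G$.

For $\kappa=0$ and $\theta\to\infty$, the crossing point tends to infinity. There $G(s)\sim\theta/(2s)$ and $s^{[p]}\sim s^p$. Hence $s\sim(\theta/2)^{1/(p+1)}$, which gives the claim. ∎

## Appendix B: Proofs for Section 4

### B.1 A single-point lower bound

**Lemma B.1.** *Suppose $\Gamma(s)>R\ge1$, and let $K>s$ be an integer. On unrestricted aligned instances with one point, no switching costs, a common release time and $K$ deadlines, every algorithm has ratio at least*

$$\min\Big\{R,\ 1+(\theta-1)\frac{K-s}{2K^2}\Big\}.$$

*Proof.* Take $b$ and $\Phi_\pi$ from Lemma 3.5, with $\pi=(U-L)/K$, and let the throughput be 1. Group $i\in[K]$ has $b2^{K-i}$ workloads of size $2^i$. Each group thus has total size $A=b2^K$.

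An opening phase of $2^{K-1}$ slots has curve $\Phi_\pi$. It is followed by $K$ blocks of $2^K$ slots, and group $i$ is due at the end of block $i$. Each slot in a block has flat price $L$ or $U$.

Draw $I$ uniformly from $[K]$. The total number of price-$L$ slots in blocks $1,\dots,i$ is $2^i$ for $i\ne I$, and $2^{I-1}$ for $i=I$. These totals are nondecreasing, so such prices exist.

Offline, do half of each workload of group $I$ in the opening phase, $b$ workloads at a time. All remaining work fits into price-$L$ slots. So $\mathrm{OPT}\le LKA+P$, where $P=2^{K-1}\Phi_\pi(b)$.

Fix a deterministic algorithm, and let $z_i$ be its opening work on group $i$. These amounts do not depend on $I$. Every unit of size costs at least $L$, and at least $A/2-z_I$ units of group $I$ cost $U$. By (4),

$$\mathrm{ALG}\ge LKA+(U-L)(A/2-z_I)+RP+\pi\Big(\sum_iz_i-sA/2\Big).$$

The $z_i$ cancel in expectation, leaving

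$$\mathbb E[\mathrm{ALG}]\ge LKA\Big(1+(\theta-1)\frac{K-s}{2K^2}\Big)+RP .$$

Comparing with the bound on OPT proves the lemma. ∎

### B.2 Proof of Theorem 4.1

Let $r$ be the optimal ratio on the stated instances. The single-workload part of Theorem 3.2 gives $r\ge\eta$, and so $\kappa/L\le r-1$.

Choose $R$ and $s$ as in Appendix A.4. Apply Lemma B.1 with $K=\lceil2s\rceil\le3s$. Either $r\ge R$, or $r-1\ge(\theta-1)/(12s)$. In the second case, (1) gives

$$R-1<G(s)-1\le\frac\kappa L+\frac{\theta-1}{2s}\le7(r-1).$$

In both cases $r\ge1+(R-1)/7$. Now let $R$ increase to $C(\mathcal S)$. ∎

### B.3 Proof of Theorem 4.2

The lower bound $\eta$ in both parts follows from Theorem 3.2.

**Part 1.** Normalize the throughput to 1, and draw one bid $\Lambda$ with $s=\eta$. In each slot, assign the servers priced at most $\Lambda$ to the unfinished workloads with the most remaining work, cheapest servers first.

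We first show that this rule minimizes total shortfall among all schedules on those servers. Let $r_j$ be the remaining work of released workload $j$, and put $M_a=\sum_j(r_j-a)^+$ for integers $a\ge0$. After a slot with $m$ usable servers, any schedule, even a fractional one, has

$$M_a'\ge\max\{M_a-m,\ M_{a+1}\}.$$

Our rule attains equality, because it reduces $M_a$ by $\min\{m,|\{j:r_j>a\}|\}$. A release adds the same amount to $M_a$ in every schedule. By induction, the rule minimizes every $M_a$. At the deadline, $M_0$ is the total shortfall.

Now take an optimal schedule that does not overshoot. In each cell, scale its levels down to fit on the servers priced at most $\Lambda$. Comparing with the resulting schedule, our total shortfall satisfies

$$\rho\le\rho^*+\sum_{t,u}\int_0^{y^*_{t,u}}\mathbf 1\{f_{\lceil z\rceil}>\Lambda\}\,dz .$$

Our cost is at most $(\Lambda+\kappa)\sum_jW_j+(U-\kappa-\Lambda)\rho$. By (2), its expectation is at most

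$$\eta LW^*+U\rho^*+\eta\sum_{t,u}\Phi_{t,u}(y^*_{t,u})\le\eta\cdot\mathrm{OPT}.$$

**Part 2.** If $\sigma\ge K$, give each deadline its own $\lfloor B/K\rfloor\ge b$ servers in every cell, and run the algorithm of Part 1 on each share. OPT's schedule for each deadline fits in that share. Prices within a cell are equal, so the guarantees add up to $\eta\cdot\mathrm{OPT}$.

If $\sigma<K$, then $\Gamma(s)=\infty$ for every $s\in(\sigma,K)$. Apply Lemma B.1 with $R$ large, and let $s$ decrease to $\sigma$. ∎

## Appendix C: Proofs for Section 5

**Proof of Corollary 5.1.** Run RBS counting nominal work, that is, ignoring the losses. Each unit of nominal work adds at most $\delta$ to the true shortfall, and so at most $\delta U$ to the cost. Hence (5) holds with $\kappa+\delta U$ in place of $\kappa$.

The derivation of (5) uses the metric only through Assumption 2.1 in the current slot, so distances may vary. Ignoring losses can only lower the offline cost. The rest of Appendix A.2 is unchanged, which proves the upper bound.

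On the instance of Appendix A.4, delays cannot help the algorithm, and they add at most $\delta U$ per workload to (9). This is negligible as $k\to\infty$, so the lower bound $C(\mathcal S)$ persists.

For the bound $\delta\theta$, take the single-workload instance with one phase and price $L$ at the cheaper points. At most $(1-\delta)k+J$ units of work are completed at those points, and every other unit costs at least $U$. The expected online cost is thus at least $Uk(\delta-1/Q)$, while $\mathrm{OPT}\le Lk+\kappa+\delta U$. Let $k,Q\to\infty$.

Finally, replacing $\kappa$ by $\kappa+\delta U$ increases $G$ by at most $\delta\theta$. Therefore $C_\delta(\mathcal S)\le C(\mathcal S)+\delta\theta\le2\max\{C(\mathcal S),\delta\theta\}$. ∎
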